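# Solution Semicontinuity of Vector Equilibrium Problems under Monotone Perturbations: Characterization and Undecidability

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider weak vector equilibrium problems with finitely many criteria on a compact convex set. The bifunction is continuous, monotone, convex in its second argument and possibly set-valued. Such a problem is called stable if the solution mapping of every continuous family of problems of the same kind is lower semicontinuous at it. If the space is finite-dimensional, the families may use additional variables. We characterize stability by almost monotone selections of the scalarized solution sets. For two criteria, stability holds exactly when the solution set is an irreducible continuum between the solution sets of the two single criteria. When the number of criteria is unrestricted, the scalarized solution sets do not determine stability, and stability is algorithmically undecidable. The last two results hold for monotone affine vector variational inequalities on a box with integer data, whether or not perturbations may change the box or the space.

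**Keywords:** Lower semicontinuity; Solution mappings; Monotone vector equilibrium problems; Scalarization; Irreducible continua; Undecidability.

## 1 Introduction

Vector equilibrium problems include vector optimization problems and vector variational inequalities. With continuous data and compact feasible sets, their weak solution sets depend upper semicontinuously on parameters. Lower semicontinuity, which says that no solution is lost under a small change of the data, is much harder to obtain, and it is the main subject of the stability theory.

The usual tool is linear scalarization, used by Cheng and Zhu [5] and by Gong [9]. Chen, Li and Teo [4] wrote the solution mapping of a set-valued problem as a union $S=\bigcup_f S_f$ of scalarized solution mappings and proved that each $S_f$ is lower semicontinuous. They noted that the union argument allows set-valued $S_f$, although their assumption of strict monotonicity makes every $S_f$ a singleton. Li and Fang [11] and Peng, Yang and Peng [14] replaced this assumption by other sufficient conditions, and Wong [16] gave sufficient conditions based on degree theory. Gap functions yield a necessary and sufficient condition for a given family [19], but it is stated in terms of the perturbed solution sets. For vector optimization under arbitrary continuous perturbations, the solutions that survive are called essential; see Yu [18] and Xiang and Zhou [17].

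These works leave a basic question: which monotone problems have a lower semicontinuous solution mapping under all monotone perturbations? We answer it for the cone $\mathbb R^m_+$, compact convex feasible sets, and continuous bifunctions that are convex in the second argument.

1. A solution survives if and only if every sufficiently accurate, continuous, *almost monotone* approximate selection of $f\mapsto S_f$ passes near it (Theorem 3.1). This condition involves only the unperturbed problem.
2. For two criteria, all solutions survive if and only if no proper closed connected subset of $S$ meets both single-criterion solution sets (Theorem 4.1).
3. No algorithm decides whether all solutions survive, even for monotone affine vector variational inequalities on a box (Theorem 5.1). The numbers of criteria and of variables are part of the input.
4. There are two such affine problems with the same set $S_f$ for every $f$, of which exactly one is stable (Theorem 5.2). Thus no condition on the unperturbed scalarized solution sets alone is necessary and sufficient.

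In a finite-dimensional space, the necessity parts of the first two results use perturbations with additional variables. The last two results do not. The undecidability proof reduces from the extension problem of Čadek, Krčál, Matoušek, Vokřínek and Wagner [3]. The idea of applying that problem to robustness is due to Franek and Krčál [8], who treated systems of nonlinear equations on simplicial complexes. Here the feasible set is a box, the operators are affine and monotone, and the solution set is a face of the box.

Section 2 fixes the setting, and Section 3 proves the general criterion. Section 4 treats two criteria, and Section 5 treats affine problems with many criteria.

## 2 Preliminaries

Let $X$ be a real normed space and $C=\mathbb R^m_+$. Inequalities between vectors and the maximum $\vee$ are taken componentwise. We put $e=(1,\dots,1)$ and $|z|=\max_i|z_i|$. On coordinate spaces, $\|\cdot\|$ is the Euclidean norm. The unit simplex of $\mathbb R^n$ is $\Delta_n$, and $\Delta=\Delta_m$. We write $B(x,r)$ for an open ball and $d_H$ for the Hausdorff distance.

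**Definition 2.1** A *monotone problem* $(K,F)$ consists of a nonempty compact convex set $K\subset X$ and a continuous mapping $F:K\times K\to 2^{\mathbb R^m}$ with nonempty compact values such that, for all $x,y,y'\in K$ and $t\in[0,1]$:

- (i) $F(x,x)=\{0\}$;
- (ii) $tF(x,y)+(1-t)F(x,y')\subset F(x,ty+(1-t)y')+C$;
- (iii) $F(x,y)+F(y,x)\subset -C$.

It is *strictly monotone* if the set in (iii) lies in $-\operatorname{int}C$ whenever $x\ne y$. Its solution set and its scalarized solution sets, for $f\in\Delta$, are

$$S=\{x\in K\mid F(x,y)\cap(-\operatorname{int}C)=\emptyset\ \ \forall y\in K\},$$

$$S_f=\{x\in K\mid f\cdot z\ge0\ \ \forall y\in K,\ \forall z\in F(x,y)\}.$$

**Definition 2.2** A *monotone family through* $(K,F)$ is a family of monotone problems $(A(\mu),F(\cdot,\cdot,\mu))$ in a normed space containing $X$, indexed by a topological space $\Lambda$, such that:

- (i) $A$ is continuous, and $F$ is continuous on $\{(x,y,\mu)\mid x,y\in A(\mu)\}$;
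- (ii) the problem at a given $\mu_0\in\Lambda$ is $(K,F)$.

Let $S(\mu)$ and $S_f(\mu)$ denote its solution sets. A point $\bar x\in K$ is *persistent* if $d(\bar x,S(\mu))\to0$ as $\mu\to\mu_0$ for every such family. The problem is *stable* if every solution is persistent, that is, if $S(\cdot)$ is lower semicontinuous (l.s.c.) at $\mu_0$ for every such family.

The persistent points form a closed subset of $S$. Define

$$\varphi_i(x,y)=\min\{z_i\mid z\in F(x,y)\},\qquad \varphi=(\varphi_1,\dots,\varphi_m).$$

Then $(K,\varphi)$ is a single-valued monotone problem. We fix a bound $M$ for $|z|$ over all values of $F$.

**Lemma 2.1** *Let $(K,F)$ be a monotone problem.*

- (i) *$S=\bigcup_{f\in\Delta}S_f$, and*
$$S_f=\{x\in K\mid f\cdot\varphi(x,y)\ge0\ \forall y\in K\}=\{x\in K\mid f\cdot\varphi(y,x)\le0\ \forall y\in K\}.\tag{1}$$
- (ii) *Each $S_f$ is nonempty and convex, the graph of $f\mapsto S_f$ is compact, and each set $\{f\mid x\in S_f\}$ is convex. Under strict monotonicity, $f\mapsto S_f$ is single-valued and continuous.*
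- (iii) *For each $\delta>0$ there is $\varepsilon>0$ such that $(f,x)$ is within $\delta$ of this graph whenever $f\cdot\varphi(x,\cdot)\ge-\varepsilon$ on $K$.*

**Proof.** The union formula follows by separating the convex set $F(x,K)+C$ from $-\operatorname{int}C$; see [4, Lemma 3.1]. The second set in (1) is contained in $S_f$, and monotonicity shows that $S_f$ is contained in the third. Let $x$ belong to the third set and put $y_t=x+t(y-x)$. Then

$$0=f\cdot\varphi(y_t,y_t)\le tf\cdot\varphi(y_t,y)+(1-t)f\cdot\varphi(y_t,x)\le tf\cdot\varphi(y_t,y).$$

Dividing by $t$ and letting $t\downarrow0$ proves (1). Ky Fan's inequality [6] gives $S_f\neq\emptyset$. The other assertions follow from (1) and compactness. □

**Lemma 2.2** *For every monotone family, $S(\cdot)$ is upper semicontinuous at $\mu_0$. Moreover, for each $\varepsilon>0$ there are $\delta\in(0,\varepsilon)$ and a neighborhood of $\mu_0$ on which $d_H(A(\mu),K)<\delta$ and*

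$$|\varphi(x',y',\mu)-\varphi(x,y)|\le\varepsilon$$

*whenever $x',y'\in A(\mu)$ are within $\delta$ of $x,y\in K$, respectively.*

**Proof.** The second assertion follows from continuity by a finite covering of $K\times K$. If $\mu_\alpha\to\mu_0$ and $x_\alpha\in S_{f_\alpha}(\mu_\alpha)$, a subnet of $(f_\alpha,x_\alpha)$ converges to some $(f,x)\in\Delta\times K$. The second assertion and (1) give $x\in S_f$. □

Thus stability is also equivalent to continuity of $S(\cdot)$ at $\mu_0$ for every monotone family.

We shall twice use the following device. On the linear span of a compact set, choose functionals $x_k^*$ of norm at most one that separate points. Then

$$\langle x,y\rangle_0=\sum_k2^{-k}x_k^*(x)x_k^*(y)\tag{2}$$

is a continuous inner product, and it induces the original topology on that compact set.

## 3 Lower Semicontinuity and Continuity

By (1), the scalarized solutions satisfy

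$$(f-g)\cdot\varphi(x,y)\ge0\qquad(x\in S_f,\ y\in S_g).\tag{3}$$

The next definition retains this relation up to an error proportional to $\|f-g\|$.

**Definition 3.1** An *$\varepsilon$-monotone selection* is a continuous mapping $s:\Delta\to K$ such that, for all $f,g\in\Delta$ and $y\in K$,

$$f\cdot\varphi(s(f),y)\ge-\varepsilon,\tag{S1}$$

$$(f-g)\cdot\varphi(s(f),s(g))\ge-\varepsilon\|f-g\|.\tag{S2}$$

Our main task is to construct, from such a selection, a nearby monotone problem whose solutions all lie near $s(\Delta)$. We first correct the errors in (S1) and (S2) on a finite set of weights. For $0<\theta<1/m$, put $\Delta^\theta=\{f\in\Delta\mid f\ge\theta e\}$. In this section, constants in $O(\cdot)$ depend only on $m$ and $M$.

**Lemma 3.1** *Let $\varepsilon=\theta^3$ and let $s$ be an $\varepsilon$-monotone selection. Let $f_1,\dots,f_N\in\Delta^\theta$ be distinct, put $x_j=s(f_j)$ for $j\le N$, and let $x_{N+1},\dots,x_n\in K$. There are vectors $a_{jk}\in\mathbb R^m$, for $j\le N$ and $k\le n$, such that:*

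- (i) *$a_{jj}=0$, and $a_{jk}+a_{kj}\in-\operatorname{int}C$ for distinct $j,k\le N$;*
- (ii) *$\sum_k\zeta_ka_{jk}\le\varphi(x_j,\sum_k\zeta_kx_k)+c\theta e$ for all $\zeta\in\Delta_n$, where $c=c(m,M)>0$;*
- (iii) *$f_j\cdot a_{jk}\ge\varepsilon\|f_j-f_k\|^2$ for $k\le N$, and $f_j\cdot a_{jk}\ge\varepsilon$ for $k>N$.*

**Proof.** Fix $j$. The convex functions $\zeta\mapsto(f_j)_i\varphi_i(x_j,\sum_k\zeta_kx_k)$ have the common domain $\Delta_n$, and their sum is at least $-\varepsilon$. By the formula for the conjugate of a sum [15, Theorem 16.4], they have affine minorants whose sum is at least $-\varepsilon$. Hence there are $b_{jk}\in\mathbb R^m$ with

$$\sum_k\zeta_kb_{jk}\le\varphi\Big(x_j,\sum_k\zeta_kx_k\Big)\quad(\zeta\in\Delta_n),\qquad f_j\cdot b_{jk}\ge-\varepsilon.$$

For $k>N$ put $a_{jk}=b_{jk}+2\varepsilon e$. For $j,k\le N$ we first construct vectors $d_{jk}$ with

$$d_{jj}=0,\quad d_{jk}+d_{kj}\le0,\quad f_j\cdot d_{jk}\ge0,\quad d_{jk}\le b_{jk}+O(\theta)e.\tag{4}$$

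Fix $j\le k$ and write $f=f_j$, $g=f_k$. If $f\ne g$, then for any real $\alpha,\beta$ there is a vector $w$ with

$$f\cdot w=\alpha,\quad g\cdot w=\beta,\quad |w|\le|\alpha|+2|\beta-\alpha|/\|f-g\|.\tag{5}$$

Indeed, take $w=\alpha e+(\beta-\alpha)(u-(f\cdot u)e)$, where $u=(g-f)/\|g-f\|^2$.

Suppose that $\|f-g\|\ge\theta^2$. Use (5) with $\alpha=\varepsilon$ and $\beta=-\varepsilon$. Then $w=O(\theta)$, and $d_{jk}=b_{jk}+w$, $d_{kj}=b_{kj}-w$ satisfy (4).

Suppose that $\|f-g\|<\theta^2$, and put $z=\varphi(x_j,x_k)$. By (S1) and monotonicity, $f\cdot z\ge-\varepsilon$ and $g\cdot z\le\varepsilon$. Therefore both numbers are $O(\theta^2)$. The vectors $z-b_{jk}$ and $-z-b_{kj}$ are nonnegative, and their products with $f$ and $g$, respectively, are $O(\theta^2)$. Since $f,g\ge\theta e$, both vectors are $O(\theta)$. If $j=k$, then $z=0$, and this proves (4) for $d_{jj}=0$. If $j<k$, use (5) with

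$$\alpha=-f\cdot z,\qquad\beta=-f\cdot z-\varepsilon\|f-g\|,$$

so that $w=O(\theta^2)$. Put $d_{jk}=z+w=-d_{kj}$. Then $f\cdot d_{jk}=0$, and (S2) gives

$$g\cdot d_{kj}=(f-g)\cdot z+\varepsilon\|f-g\|\ge0.$$

Thus (4) holds in all cases.

Finally, the quadratic scoring rule $q(g)=\|g\|^2e-2g$ satisfies $f\cdot(q(g)-q(f))=\|f-g\|^2$ on $\Delta$. Hence

$$a_{jk}=d_{jk}+2\varepsilon\big(q(f_k)-q(f_j)\big)-\varepsilon\|f_j-f_k\|^2e\qquad(j,k\le N)$$

have the required properties. □

The next lemma interpolates finite data by a monotone operator that stays almost below a given bifunction. It uses the resolvent of Blum and Oettli [2] and Minty's reduction of monotone extension to Kirszbraun's theorem [12].

**Lemma 3.2** *Let $(\Sigma,\psi)$ be a real-valued monotone problem in $\mathbb R^n$, and let $\beta>0$. Suppose that $v_1,\dots,v_N\in\Sigma$ and $\tau_1,\dots,\tau_N\in\mathbb R^n$ satisfy*

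$$\langle\tau_j-\tau_k,v_j-v_k\rangle>0\quad(j\ne k),\qquad \langle\tau_j,\zeta-v_j\rangle\le\psi(v_j,\zeta)+\beta\quad(\zeta\in\Sigma).$$

*Then there is a continuous monotone operator $T:\Sigma\to\mathbb R^n$ with $Tv_j=\tau_j$ and*

$$\langle T\xi,\zeta-\xi\rangle\le\frac{\psi(\xi+t(\zeta-\xi),\zeta)+\beta}{1-t}+\frac{3\beta}{t}\qquad(\xi,\zeta\in\Sigma,\ 0<t<1).\tag{6}$$

**Proof.** Let $\rho>0$. For $\xi\in\Sigma$, let $J\xi$ solve the strictly monotone problem with bifunction $\psi(x,y)+\rho^{-1}\langle x-\xi,y-x\rangle$. Put $R\xi=(\xi-J\xi)/\rho$. Then

$$\langle R\xi,\zeta-J\xi\rangle\le\psi(J\xi,\zeta)\qquad(\zeta\in\Sigma).\tag{7}$$

Taking $\zeta=\xi$ gives $\|\xi-J\xi\|^2\le\rho\max|\psi|$. Hence, for small $\rho$,

$$\langle R\xi,\zeta-\xi\rangle\le\psi(J\xi,\zeta)\le\psi(\xi,\zeta)+\beta.\tag{8}$$

Adding two instances of (7) gives $\langle R\xi-R\xi',J\xi-J\xi'\rangle\ge0$, that is,

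$$\langle R\xi-R\xi',\xi-\xi'\rangle\ge\rho\|R\xi-R\xi'\|^2.$$

Define a bounded mapping $V$ on a subset of $\mathbb R^{n+1}$ by

$$V(\zeta,\pm1)=(R\zeta,\pm3\beta)\quad(\zeta\in\Sigma),\qquad V(v_j,0)=(\tau_j,0).$$

There is $\gamma>0$ such that $\langle Vw-Vw',w-w'\rangle\ge\gamma\|Vw-Vw'\|^2$ on its domain. For two points of the outer layers, this follows from the preceding inequality. For two points of the finite middle layer, it follows from the first hypothesis. For a mixed pair, (8) and the second hypothesis give

$$\langle R\zeta-\tau_j,\zeta-v_j\rangle+3\beta\ge-\psi(\zeta,v_j)-\psi(v_j,\zeta)+\beta\ge\beta,$$

which suffices because $V$ is bounded.

Thus $I-2\gamma V$ is nonexpansive. By Kirszbraun's theorem it has a nonexpansive extension to $\mathbb R^{n+1}$, so $V$ has a continuous monotone extension. Let $T\xi$ consist of the first $n$ coordinates of $V(\xi,0)$. Averaging the monotonicity inequalities between $(\xi,0)$ and the two points $(\zeta',\pm1)$ gives

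$$\langle T\xi,\zeta'-\xi\rangle\le\langle R\zeta',\zeta'-\xi\rangle+3\beta.$$

Take $\zeta'=\xi+t(\zeta-\xi)$. Since $\zeta'-\xi=\frac t{1-t}(\zeta-\zeta')$, inequality (8) yields (6). □

**Proposition 3.1** *For each $\eta>0$ there is $\varepsilon>0$ with the following property. For every $\varepsilon$-monotone selection $s$, there are a simplex $\Sigma$, an affine mapping $\pi:\Sigma\to K$ with $\eta$-dense range, and a strictly monotone problem $(\Sigma,G)$ such that:*

- (i) *$d_H(G(\xi,\zeta),F(\pi\xi,\pi\zeta))\le\eta$ for all $\xi,\zeta\in\Sigma$;*
- (ii) *$d(\pi\xi,s(\Delta))\le\eta$ for every solution $\xi$ of $(\Sigma,G)$.*

*If $F$ is single-valued, so is $G$.*

**Proof.** Let $\theta$ be small, let $\varepsilon=\theta^3$, and let $s$ be given. A number $h\in(0,\theta)$ will be fixed last. Choose an $h$-net $f_1,\dots,f_N$ of $\Delta^\theta$ and an $\eta$-net $x_{N+1},\dots,x_n$ of $K$, and apply Lemma 3.1. Let $\Sigma=\Delta_n$, with vertices $v_k$, and put

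$$\pi\xi=\sum_k\xi_kx_k,\qquad\psi(\xi,\zeta)=\varphi(\pi\xi,\pi\zeta).$$

For each $i$, apply Lemma 3.2 to $\psi_i$ with $\beta=c\theta$ and $\tau_j=((a_{jk})_i)_{k\le n}$. Call the resulting operator $T_i$, and put $H_i(\xi,\zeta)=\langle T_i\xi,\zeta-\xi\rangle$. Taking $t=\sqrt\beta$ in (6), we obtain

$$H(v_j,\zeta)=\sum_k\zeta_ka_{jk}\quad(j\le N),\qquad H\le\psi+\omega e.\tag{9}$$

The point $\pi(\xi+t(\zeta-\xi))$ is within $t\operatorname{diam}K$ of $\pi\xi$, and $\varphi$ is uniformly continuous. Hence $\omega>0$ can be chosen to depend only on $\theta$ and $(K,F)$, and to tend to zero with $\theta$.

Define

$$G^0(\xi,\zeta)=\{H(\xi,\zeta)\vee(z-\omega e)\mid z\in F(\pi\xi,\pi\zeta)\}.$$

By (9), each displayed element is within $\omega$ of the corresponding $z$. The mapping $G^0$ is continuous and satisfies (i) and (ii) of Definition 2.1. To check monotonicity, take $z\in F(\pi\xi,\pi\zeta)$ and $z'\in F(\pi\zeta,\pi\xi)$. Then

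$$H(\xi,\zeta)+H(\zeta,\xi)\le0,\qquad H(\xi,\zeta)+z'-\omega e\le z+z'\le0.$$

The other two sums, $z-\omega e+H(\zeta,\xi)$ and $z+z'-2\omega e$, are nonpositive for the same reasons.

Let $D$ be the symmetric matrix given by $Dz=(1-m\theta)z+\theta(e\cdot z)e$. It preserves $C$ and maps $\Delta$ onto $\Delta^\theta$. Put

$$G(\xi,\zeta)=DG^0(\xi,\zeta)+h\langle\xi,\zeta-\xi\rangle e.$$

This is a strictly monotone problem. Assertion (i) holds once $\theta$ is small enough, independently of $s$ and $h$.

Let $\xi$ be a solution. By Lemma 2.1, there is $f\in\Delta^\theta$ with $f\cdot w\ge-h$ for all $\zeta\in\Sigma$ and $w\in G^0(\xi,\zeta)$. Choose $j$ with $\|f-f_j\|\le h$, and choose $w\in G^0(\xi,v_j)$. Monotonicity of $G^0$ gives $H(v_j,\xi)\le-w$, so $f_j\cdot H(v_j,\xi)\le O(h)$. By (9) and Lemma 3.1(iii),

$$\sum_{k\le N}\xi_k\|f_j-f_k\|^2+\sum_{k>N}\xi_k\le O(h/\varepsilon).$$

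Choose $\delta\in(0,1)$ such that $\|s(g)-s(g')\|\le\eta/2$ whenever $\|g-g'\|\le\delta$. The indices $k$ with $\|x_k-x_j\|>\eta/2$ then have total $\xi$-weight $O(h/(\varepsilon\delta^2))$. For small $h$, this gives $\|\pi\xi-x_j\|\le\eta$. □

**Theorem 3.1** *Let $(K,F)$ be a monotone problem and $\bar x\in K$. The following are equivalent:*

- (a) *$\bar x$ is persistent;*
- (b) *for each $r>0$ there is $\varepsilon>0$ such that every $\varepsilon$-monotone selection takes a value in $B(\bar x,r)$.*

*If (b) fails, a family that loses $\bar x$ can be found in any infinite-dimensional normed space containing $X$, with strictly monotone members for $\mu\ne\mu_0$. In particular, no enlargement is needed when $X$ is infinite-dimensional.*

**Proof.** (b)⇒(a). Fix a family and $r>0$, and take $\varepsilon\le r$ as in (b). Apply Lemma 2.2 with $\varepsilon/(2m)$, obtaining $\delta$ and a neighborhood of $\mu_0$. Fix $\mu$ in that neighborhood. A partition of unity gives a continuous mapping $\kappa:A(\mu)\to K$ with $\|\kappa(x)-x\|\le\delta$.

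Using (2), consider on $A(\mu)$ the strictly monotone bifunction

$$\varphi(x,y,\mu)+t\langle x,y-x\rangle_0e,\qquad t>0.$$

Let $s_t(f)$ be its scalarized solution, which is continuous in $f$. Relative to $\varphi(\cdot,\cdot,\mu)$, the mapping $s_t$ satisfies (S1) with an error tending to zero with $t$. It satisfies (S2) without error, by (3) and $(f-g)\cdot e=0$. Hence $\kappa\circ s_t$ is an $\varepsilon$-monotone selection of $(K,F)$ for small $t$.

By (b), $\|s_t(f_t)-\bar x\|\le2r$ for some $f_t$. Any cluster point $(f,x)$ of $(f_t,s_t(f_t))$ as $t\downarrow0$ satisfies $x\in S_f(\mu)$. Thus $d(\bar x,S(\mu))\le2r$.

(a)⇒(b). Suppose that (b) fails for some $r$. For $\nu=1,2,\dots$, apply Proposition 3.1 with $\eta=1/\nu$ to a selection that misses $B(\bar x,r)$. In an infinite-dimensional space, the points $\pi v_k$ can be made affinely independent by arbitrarily small displacements. This gives an affine embedding $\iota$ of $\Sigma$ with $\|\iota\xi-\pi\xi\|\le1/\nu$. Put

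$$A(1/\nu)=\iota\Sigma,\qquad F(\iota\xi,\iota\zeta,1/\nu)=G(\xi,\zeta).$$

Together with $(K,F)$ at $\mu_0=0$, these problems form a monotone family. Since $d(\bar x,S(1/\nu))\ge r-2/\nu$, the point $\bar x$ is not persistent. □

**Remark 3.1** If $S_f=\{\bar x\}$ for some $f$, then Lemma 2.1(iii) gives (b). In the present setting this recovers the continuity theorem of [4], with strict monotonicity needed only at $\mu_0$. The setting of [4] is wider in other respects, since it allows general cones and convexlike mappings. If $X$ is finite-dimensional and families are confined to $X$, condition (b) remains sufficient, but we do not claim that it is necessary.

## 4 Problems with Two Criteria

Let $m=2$. We write $S_t$ for $S_{(t,1-t)}$ and call it the *fiber* at the *level* $t\in[0,1]$. For $x\in S$, the set $W(x)=\{t\mid x\in S_t\}$ is a compact interval. Condition (b) of Theorem 3.1 uses the norm only through the topology of $K$. We may therefore measure distances and angles by the inner product (2).

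A *polygon* is a continuous path that is affine between nodes $t_0<\dots<t_N$ and whose value at $t_k$ lies in $S_{t_k}$. It is a *$\delta$-polygon* if $t_0$, $1-t_N$ and all the gaps $t_k-t_{k-1}$ are at most $\delta$.

**Lemma 4.1** *If, for arbitrarily small $\delta$, some $\delta$-polygon misses a fixed neighborhood of $\bar x$, then $\bar x$ is not persistent.*

**Proof.** Put $\chi=\varphi_1-\varphi_2$. Condition (S2) reads

$$\operatorname{sgn}(t-t')\,\chi(s(t),s(t'))\ge-\sqrt2\,\varepsilon.$$

For $0<t<1$, (1) shows that $t\varphi_1+(1-t)\varphi_2$ vanishes on $S_t\times S_t$. Convexity and monotonicity then force each $\varphi_i$ to be affine in its second argument and skew-symmetric there. Hence $\chi$ is skew-symmetric and biaffine on $S_t\times S_t$.

Fix $\theta\in(0,1/2)$. We claim that on $[\theta,1-\theta]$ the errors of a $\delta$-polygon in (S1) and (S2) tend to zero with $\delta$. Consider $\delta_n$-polygons $s_n$ with $\delta_n\to0$, and levels $t_n>t_n'$ in this interval. Pass to a subsequence along which $t_n\to t$, $t'_n\to t'$, $s_n(t_n)\to x$ and $s_n(t'_n)\to x'$. We may also assume that the endpoints of the two edges concerned converge, in their natural order, to $y_-,y_+\in S_t$ and $y'_-,y'_+\in S_{t'}$.

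By convexity, $x\in S_t$ and $x'\in S_{t'}$. This proves the claim for (S1). For (S2) we need $\chi(x,x')\ge0\ge\chi(x',x)$. If $t>t'$, this is (3). Let $t=t'$. If the two edges are distinct, (3) gives $\chi(y_\pm,y'_\pm)\ge0$ for all four choices of signs, and biaffinity applies. If they coincide, $\chi(x,x')$ is a nonnegative multiple of $\chi(y_+,y_-)\ge0$. Skew-symmetry gives the other inequality, and the claim follows.

Reparametrizing $[\theta,1-\theta]$ affinely by $[0,1]$ adds at most $2M\theta$ to the error in (S1) and nothing to the error in (S2). Since $\theta$ is arbitrary, Theorem 3.1 applies. □

**Lemma 4.2** *If the problem is stable, no fiber of dimension at least two has an interior point relative to $S$.*

**Proof.** Suppose that $x\in S$, $S\cap B(x,3r)\subset S_{t^*}$ and $\dim S_{t^*}\ge2$. Let $a$ and $b$ be the least and greatest levels whose fibers meet the closed ball of radius $2r$ about $x$. Choose $y^a\in S_a$ and $y^b\in S_b$ in that ball. Then $[a,t^*]\subset W(y^a)$ and $[t^*,b]\subset W(y^b)$.

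Construct a $\delta$-polygon as follows. Use the value $y^a$ at nodes in $[a,t^*]$ and $y^b$ at nodes in $(t^*,b]$. Over $[0,a-\delta]$ and $[b+\delta,1]$, when these are nonempty, every polygon with sufficiently small gaps misses $B(x,r)$, because its edges are close to fibers. Join the pieces by single edges.

The part of this polygon in $B(x,r)$ lies in three segments. Along a sequence $\delta\to0$ these segments converge, and their limits cannot cover $S_{t^*}\cap B(x,r)$. By Lemma 4.1, an uncovered point is not persistent. □

A *continuum* is a nonempty compact connected set. By Lemma 2.1, $S$ is a continuum.

**Theorem 4.1** *A monotone problem with two criteria is stable if and only if $S$ is irreducible between $S_0$ and $S_1$, that is, no proper subcontinuum of $S$ meets both sets.*

**Proof.** Suppose that $\bar x\in S$ is not persistent. By Theorem 3.1, there are $1/n$-monotone selections that miss a fixed ball about $\bar x$. A subsequence of their ranges converges in $d_H$ to a continuum. By Lemma 2.1(iii), this continuum lies in $S$ and meets $S_0$ and $S_1$. It does not contain $\bar x$.

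Conversely, suppose that the problem is stable and that a proper subcontinuum $L$ of $S$ meets $S_0$ and $S_1$. Put $L_t=L\cap S_t$ and $\Gamma=\{(t,y)\mid y\in L_t\}$. The compact set $\Gamma$ projects onto $L$ with intervals as point inverses, so it is connected. It reaches the levels $0$ and $1$, so every $L_t$ is nonempty. By the cut wire theorem [13, Theorem 5.2], for every compact interval $J\subset[0,1]$,

$$\text{some component of }\Gamma\cap(J\times K)\text{ projects onto }J.\tag{10}$$

We shall find a point $x\in S\setminus L$ that is not persistent.

*Step 1: choice of $x$.* If some fiber has an interior point, relative to $S$, in $S\setminus L$, let $x$ be such a point. By Lemma 4.2 and convexity, every fiber containing $x$ then lies in a line.

Otherwise, all fibers are nowhere dense in $S\setminus L$. The mapping $E(y)=\bigcup_{t\in W(y)}S_t$ is upper semicontinuous on $S$ and has compact values. By Fort's theorem [7], it is l.s.c. on a residual set. Choose $x\in S\setminus L$ in this set and outside all fibers with rational level. Then $x$ lies in exactly one fiber.

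In either case, choose $R>0$ with $B(x,R)\cap L=\emptyset$.

*Step 2: classification of levels.* The *line angle* of two points is the angle, in $[0,\pi/2]$, between the lines joining them to $x$. Call a level $t$ *thin* if any two points of $L_t$ have line angle less than $\pi/8$. The thin levels form an open set. Call $t$ *$r$-free* if, for all $t'<t<t''$ sufficiently near $t$, any point of $L_{t'}$ can be joined to any point of $L_{t''}$ by a polygon over $[t',t'']$ that misses $B(x,r)$. If $d(x,S_t)>r$, a single edge shows that $t$ is $r$-free.

We claim that, for some $r\in(0,R/2)$, every level in $(0,1)$ is thin or $r$-free. If all fibers containing $x$ lie in lines, then the levels in $W(x)$ are thin. The fibers at the non-thin levels then keep a positive distance from $x$, and the claim holds.

In the remaining case, $x$ was chosen by Fort's theorem and $\dim E(x)\ge2$. Call a pair of points *$\beta$-spread* if both lie outside $B(x,\beta)$ and their line angle is at least $\beta$. After decreasing $R$, we can choose $\beta\in(0,R)$ and $r_0>0$ such that:

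- (A) $E(y)$ contains a $\beta$-spread pair for every $y\in S\cap B(x,R)$;
- (B) if $t$ is not thin and $d(x,S_t)\le r_0$, then $S_t\cap B(x,R)$ contains three pairwise $\beta$-spread points.

Property (A) follows from the lower semicontinuity of $E$ at $x$. For (B), take $y,y'\in L_t$ with line angle at least $\pi/8$. Consider the points of $[x,y]$ and $[x,y']$ at distance $R/2$ from $x$, together with their midpoint. Their line angles are at least $\pi/16$, and their distances from $x$ are at least $(R/2)\sin(\pi/16)$. They are convex combinations of $x,y,y'$. Replacing $x$ by a nearest point of $S_t$ moves them into $S_t$, by at most $r_0$. This proves (B) for small $\beta$ and $r_0$.

Let $t$ be as in (B). We show that there are distinct levels $t_n\to t$ whose fibers contain $\beta$-spread pairs. Suppose first that $W(y)=\{t\}$ for some $y\in S_t\cap B(x,R)$. By Baire's theorem, $y$ is a limit of points $y_n\in S$ outside $S_t$ and outside all fibers with rational level. Then $W(y_n)=\{t_n\}$ with $t\ne t_n\to t$, and (A) applies. Suppose instead that there is no such $y$. Then each of the three points in (B) belongs to all fibers in a one-sided neighborhood of $t$. Two of them do so on the same side, which again gives the levels $t_n$.

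We may assume that these pairs converge. Let $t'<t<t''$, $y'\in L_{t'}$ and $y''\in L_{t''}$. Every point other than $x$ subtends at $x$ an angle of at most $\pi-\beta/2$ with some member of a given $\beta$-spread pair. Take two levels $t_n$ in $(t',t'')$ with large indices. At the smaller level choose such a member for $y'$, and at the larger level choose one for $y''$. The two pairs are almost equal, so the chosen members also subtend an angle of at most $\pi-\beta/2$. The resulting three edges stay at distance at least $\beta\sin(\beta/4)$ from $x$. Thus the claim holds for any $r<\min\{r_0,R/2,\beta\sin(\beta/4)\}$.

*Step 3: construction of polygons.* Fix $\delta>0$. By Cousin's lemma, $[0,1]$ has a tagged partition into intervals of length at most $\delta$, each lying in an arbitrarily prescribed neighborhood of its tag. By merging intervals with a common tag or moving division points slightly, we may assume that tags in $(0,1)$ are interior to their intervals. Discard the first and the last interval. With suitable neighborhoods, each remaining interval $I=[t',t'']$ is of one of two types:

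- (F) any point of $L_{t'}$ can be joined to any point of $L_{t''}$ by a polygon over $I$ that misses $B(x,r)$;
- (T) there is a unit vector $n_I$ such that $y-x$ makes an angle less than $\pi/8$ with $n_I$ or $-n_I$ for all $t\in I$ and $y\in L_t$.

Let $J$ be a maximal run of intervals of type (T). Choose the signs of the $n_I$ so that consecutive ones make an angle less than $\pi/4$. Then the sign of $\langle n_I,y-x\rangle_0$ is a well-defined continuous function on $\Gamma\cap(J\times K)$. By (10), we can choose points of $L_t$ with the same sign at all division points $t\in J$. Consecutive ones subtend an angle less than $\pi/4$ at $x$, so the edges between them miss $B(x,R/2)$.

At the other division points $t$, choose arbitrary points of $L_t$, and fill in the intervals of type (F). The result is a $\delta$-polygon that misses $B(x,r)$. By Lemma 4.1, $x$ is not persistent, a contradiction. □

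**Corollary 4.1** *Let $m=2$ and let $S$ be locally connected, as it is for semialgebraic data. The problem is stable if and only if either $S$ is a point, or $S$ is an arc and $S_0$ and $S_1$ are its two endpoints.*

**Proof.** A locally connected metric continuum is arcwise connected [13]. If $S_0\cap S_1\ne\emptyset$, irreducibility means that $S$ is a point. Otherwise, $S$ contains an arc that meets $S_0$ and $S_1$ only at its respective endpoints. Irreducibility then means that this arc is $S$. □

**Example 4.1** Let $K=[0,1]$ and $F(x,y)=(y-x,\,x-y)$. Then $S=[0,1]$, $S_0=\{1\}$ and $S_1=\{0\}$, so the problem is stable. The interior points of $K$ belong only to $S_{1/2}$. In the family $(y-x,\,(1+\mu)(x-y))$, the mapping $S_{1/2}(\cdot)$ loses all of them for $\mu\ne0$. Thus $S(\cdot)$ is l.s.c. although the only scalarized solution mapping through these points is not.

## 5 Affine Problems with Many Criteria

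An *affine problem* is a monotone problem in which $K\subset\mathbb R^d$ is a box and

$$F_i(w,w')=\langle M_iw+q_i,w'-w\rangle,\qquad i=1,\dots,m,$$

with positive semidefinite, not necessarily symmetric, matrices $M_i$. We call it *polynomially unstable* if its operators are uniform limits on $K$ of polynomial operators, strongly monotone on $K$, whose solution sets on the same box miss a fixed neighborhood of some point of $S$. Such a problem is not stable.

We first encode bilinear inequalities as an affine problem. Let $Q=[-1,1]^4$. Let $c:\Delta\times Q\to\mathbb R^l$ be affine in each variable, and suppose that

$$\Phi(f)=\{x\in Q\mid c(f,x)\le0\}\ne\emptyset\qquad(f\in\Delta).$$

On $K=Q\times[0,1]^l\times[0,1]^m$, with points $w=(x,u,p)$, define $F$ by requiring that, for all $f\in\Delta$,

$$f\cdot F(w,w')=u\cdot c(f,x')-u'\cdot c(f,x)+u\cdot(u'-u)+p\cdot(p'-p).\tag{11}$$

The first two terms equal $u\cdot(c(f,x')-c(f,x))-(u'-u)\cdot c(f,x)$. Also,

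$$F_i(w,w')+F_i(w',w)=-\|u-u'\|^2-\|p-p'\|^2.$$

Hence (11) is an affine problem.

**Lemma 5.1** *Problem (11) has the following properties.*

- (i) *$S_f=\Phi(f)\times\{0\}\times\{0\}$.*
- (ii) *Suppose that some $\Phi(f)$ meets $\operatorname{int}Q$, and that for every $\varepsilon>0$ there is a continuous $\sigma:\Delta\to\partial Q$ with $c(f,\sigma(f))\le\varepsilon e$ on $\Delta$. Then the problem is polynomially unstable.*

**Proof.** (i) If $x\in\Phi(f)$ and $w=(x,0,0)$, then (11) equals $-u'\cdot c(f,x)\ge0$. Conversely, let $w\in S_f$. Testing with $w'=(x',0,0)$, where $x'\in\Phi(f)$, gives $u=0$ and $p=0$. Testing with $(x,u',0)$ then gives $c(f,x)\le0$.

(ii) Let $\varepsilon<1$. Replace $\sigma$ by a Bernstein polynomial that maps $\Delta$ into $Q$, stays within $\varepsilon$ of $\partial Q$, and satisfies $c(f,\sigma(f))\le2\varepsilon e$. Add to (11) the terms

$$2\varepsilon e\cdot(u'-u)-\varepsilon f\cdot(p'-p)+\delta\,\big(x-\sigma(p/\varepsilon)\big)\cdot(x'-x).$$

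Let $\ell$ be a Lipschitz constant of $p\mapsto\sigma(p/\varepsilon)$ on $[0,1]^m$. For the new problem, $F_i(w,w')+F_i(w',w)$ is at most

$$-\|u-u'\|^2-\|p-p'\|^2-\delta\|x-x'\|^2+\delta\ell\|p-p'\|\|x-x'\|.$$

This form is negative definite when $0<\delta\ell^2<4$. Taking $\delta$ small enough for each $\varepsilon$, we obtain strongly monotone polynomial operators that converge uniformly to the original ones as $\varepsilon\to0$. Substitution shows that $(\sigma(f),0,\varepsilon f)$ solves the new scalarized problem, and it is the only solution. Hence every new solution has its $x$-component within $\varepsilon$ of $\partial Q$. □

Triangulate the sphere $\mathbb S=\partial[-1,1]^3$ by cutting each square in two. We use the following result of [3, Theorem 1.1(a)], in the form given in [8, Theorem 2.2].

**Proposition 5.1** [3] *No algorithm decides, given finite simplicial complexes $P_0\subset P$ and a simplicial mapping $\gamma:P_0\to\mathbb S$, whether $\gamma$ has a continuous extension $P\to\mathbb S$.*

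Given such data, number the vertices of $P$ by $1,\dots,n-1$, and regard $P$ as a union of faces of $\Delta_n$. Let $\hat\gamma:\Delta_n\to[-1,1]^3$ be a continuous extension of $\gamma$. For each simplex $\alpha$ of $P_0$, choose a signed coordinate vector $b_\alpha\in\mathbb R^3$ with $b_\alpha\cdot\gamma=1$ on $\alpha$. For each simplex $\alpha$ of $P$, put

$$\rho_\alpha(\lambda)=4n\sum_{i\notin\alpha}\lambda_i\qquad(\lambda\in\Delta_n).$$

Let $\kappa(\lambda)\in\Delta_n$ have coordinates proportional to $\max\{\lambda_i-1/(2n),0\}$. Then $\kappa$ is continuous, and

$$\rho_\alpha(\lambda)<2\quad\Longrightarrow\quad\kappa(\lambda)\in\alpha.\tag{12}$$

Take $m=2n$. For $f=(f^+,f^-)\in\Delta$, put $\lambda=f^++f^-\in\Delta_n$ and $\tau=e\cdot(f^+-f^-)\in[-1,1]$. Every pair $(\lambda,\tau)$ arises from the weight

$$f[\lambda,\tau]=\Big(\frac{1+\tau}2\lambda,\ \frac{1-\tau}2\lambda\Big).$$

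Write $x=(z,t)\in[-1,1]^3\times[-1,1]$. We shall use the inequalities

$$b_\alpha\cdot z\ge1-\rho_\alpha(\lambda)\qquad(\alpha\in P_0),\tag{13}$$

$$|t-\tau|\le\rho_\alpha(\lambda)\qquad(\alpha\in P).\tag{14}$$

Each of them holds on all of $Q$ when $\rho_\alpha(\lambda)\ge2$.

**Lemma 5.2** *Let $P'\supset P_0$ be a finite complex over which $\gamma$ does not extend, and let $|z_0|<1$. If $z:P'\to\mathbb R^3$ is continuous and $b_\alpha\cdot z>|z_0|$ on every simplex $\alpha$ of $P_0$, then $z$ takes the value $z_0$.*

**Proof.** Otherwise $z-z_0$ maps $P'$ into $\mathbb R^3\setminus\{0\}$. On $\alpha$, both $z-z_0$ and $\gamma$ have positive product with $b_\alpha$. Hence the straight-line homotopy between them on $P_0$ avoids zero. Radial projection and the homotopy extension property then give an extension of $\gamma$, a contradiction. □

**Theorem 5.1** *No algorithm decides whether a given affine problem with integer data is stable. This remains true for the class of affine problems whose solution set is a four-dimensional face of the box and which are either stable or polynomially unstable.*

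**Proof.** Let $c\le0$ be the system (13)–(14). By (12), $(\hat\gamma(\kappa(\lambda)),\tau)\in\Phi(f)$, so $\Phi(f)\ne\emptyset$. Problem (11) has integer data computable from $(P,P_0,\gamma)$. When $\lambda$ is the $n$th vertex of $\Delta_n$, we have $\Phi(f)=Q$. Hence $S=Q\times\{0\}\times\{0\}$.

Suppose that $\gamma$ extends to $\bar\gamma:P\to\mathbb S$. The mapping $(\lambda,\tau)\mapsto(\bar\gamma(\lambda),\tau)$ on $P\times[-1,1]$ takes values in

$$\big(\mathbb S\times[-1,1]\big)\cup\big([-1,1]^3\times\{1\}\big)\subset\partial Q.$$

This set is homeomorphic to a closed ball. By Tietze's theorem, the mapping extends to $E:\Delta_n\times[-1,1]\to\partial Q$. By (12), $\sigma(f)=E(\kappa(\lambda),\tau)$ belongs to $\Phi(f)$. Lemma 5.1 shows that the problem is polynomially unstable.

Suppose that $\gamma$ does not extend. Fix $(z_0,t_0)\in\operatorname{int}Q$ and $0<\delta<1-|z_0|$. By Lemma 2.1(iii), for small $\varepsilon$ every $\varepsilon$-monotone selection $s=(z,t,u,p)$ satisfies $|u|,|p|\le\delta$ and violates (13)–(14) by at most $\delta$. Restrict $s$ to the weights $f[\lambda,t_0]$ with $\lambda\in P$. There $|t-t_0|\le\delta$, and $b_\alpha\cdot z\ge1-\delta$ on each simplex $\alpha$ of $P_0$. By Lemma 5.2, $z=z_0$ at one of these weights. Since $\delta$ is arbitrary, $(z_0,t_0,0,0)$ is persistent by Theorem 3.1. The persistent points form a closed set, so the problem is stable.

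The theorem now follows from Proposition 5.1. □

**Corollary 5.1** *There is no computable family of first-order formulas over the ordered field of real numbers, one for each pair $(m,d)$, that expresses the stability of affine problems in terms of their data.*

**Proof.** Tarski's decision procedure [1] would then decide stability. □

In contrast, stability of affine problems with integer data and two criteria is decidable, because the condition in Corollary 4.1 can be tested by semialgebraic triangulation [1]. For two criteria, stability also depends only on the sets $S_f$. This too fails in general.

**Theorem 5.2** *There are two affine problems with integer data, with the same box and the same matrices $M_i$, such that their sets $S_f$ coincide for every $f\in\Delta$, one problem is stable, and the other is polynomially unstable.*

**Proof.** Let $P=P_0$ be a triangulated $3$-sphere, and let $\gamma:P_0\to\mathbb S$ be a simplicial mapping that represents twice a generator of $\pi_3(S^2)=\mathbb Z$. Then $\gamma$ does not extend over $\Delta_n$. Its suspension is null-homotopic, since $\pi_4(S^3)=\mathbb Z/2$; see [10, Chapter 4].

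Let $c\le0$ consist of (13) and

$$\tau(1-t)\le0,\qquad-\tau(1+t)\le0.\tag{15}$$

On $Q$, (15) says that $t=\operatorname{sgn}\tau$ whenever $\tau\ne0$. All the sets $\Phi(f)$ are nonempty, and one of them is $Q$. Let $F$ be given by (11), and define $F^*$ by

$$f\cdot F^*(w,w')=f\cdot F(w,w')-\tau(t'-t).$$

The added term is nonnegative if $x\in\Phi(f)$, nonpositive if $x'\in\Phi(f)$, and zero if $x=x'$. The proof of Lemma 5.1(i) therefore applies to $F^*$, and the two problems have the same sets $S_f$.

*The problem $F$ is polynomially unstable.* Consider the mapping $(\lambda,\tau)\mapsto(\hat\gamma(\lambda),\tau)$ from

$$\big(P_0\times[-1,1]\big)\cup\big(\Delta_n\times\{-1,1\}\big)$$

to $\partial Q$. Collapsing each of the facets $t=\pm1$ of $\partial Q$ to a point is a homotopy equivalence. After this collapse, the mapping factors through the suspension of $\gamma$. It is therefore null-homotopic, and it extends to $E:\Delta_n\times[-1,1]\to\partial Q$.

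Let $\tau_\varepsilon$ be the point of $[-1,1]$ nearest to $2\tau/\varepsilon$. Then $\sigma(f)=E(\kappa(\lambda),\tau_\varepsilon)$ satisfies (13) by (12). It satisfies (15) when $|\tau|\ge\varepsilon/2$, and violates it by at most $\varepsilon$ otherwise. Lemma 5.1(ii) applies.

*The problem $F^*$ is stable.* Fix $(z_0,t_0)\in\operatorname{int}Q$ and $\delta>0$ with $4\delta<1-\max\{|z_0|,|t_0|\}$. Let $s=(z,t,u,p)$ be an $\varepsilon$-monotone selection of $F^*$. For sufficiently small $\varepsilon\le\delta$, Lemma 2.1(iii) shows that $s$ violates (13) and (15) by at most $\delta$. It also shows that $|u|,|p|\le\delta$ and, by (11), that $|F(s(f),s(g))|\le\delta$ for all $f,g$.

Take $f=f[\lambda,\tau]$ and $g=f[\lambda,\tau']$ with $\tau>\tau'$. Since $\sum_i|f_i-g_i|=\tau-\tau'$, condition (S2) gives

$$t(f[\lambda,\tau])\ge t(f[\lambda,\tau'])-2\delta.$$

Consequently, the continuous function

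$$\bar t(\lambda,\tau)=\delta\tau+\max_{-1\le\tau'\le\tau}t(f[\lambda,\tau'])$$

is strictly increasing in $\tau$ and is within $3\delta$ of $t(f[\lambda,\tau])$. By (15), $\bar t(\lambda,-1)<t_0<\bar t(\lambda,1)$. Thus $\bar t(\lambda,\tau)=t_0$ has a unique solution $\tau(\lambda)$, which is continuous on $\Delta_n$.

Apply Lemma 5.2, with $P'=\Delta_n$, to $\lambda\mapsto z(f[\lambda,\tau(\lambda)])$. At some weight we obtain $z=z_0$ and $|t-t_0|\le3\delta$. By Theorem 3.1, $(z_0,t_0,0,0)$ is persistent. These points are dense in $S$, so $F^*$ is stable. □

**Remark 5.1** Without (S2), condition (b) of Theorem 3.1 would depend only on the graph of $f\mapsto S_f$. Theorem 5.2 therefore shows that (S2) cannot be omitted. We leave open whether stability of affine problems is decidable for each fixed $m\ge3$, and whether Theorem 3.1 extends to arbitrary ordering cones.
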